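# Transferring Gaussian Risk to Robust Generalized Additive Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article asks how much of the accuracy of Gaussian smoothing can be retained when the responses are known only through moment conditions on a bounded score function. The setting is a fixed design, independent responses, a predictor with bounded range, and squared error loss. We show that the risk function of *any* Gaussian smoother can be matched by an estimator based on the scores. The cost is an arbitrarily small relative loss in risk and precision, plus an explicit remainder. The response distributions may be unknown and different at every observation. A matching lower bound gives exact first-order minimax risks for convex classes whose uniform entropy at each fixed scale is negligible against the risk. On such classes, a generalized additive model with sufficiently light contamination has the minimax risk of its hardest local weighted additive model. Also, Huber's least Fisher information gives the exact minimax risk under a fixed proportion of symmetric contamination. If that contamination varies between observations, the last statement needs one more condition on the Gaussian risk, and an example shows that it can fail otherwise. The estimators are shown to exist; no fast algorithm is given.

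**Key Words:** Bounded score function; Gross error model; Least Fisher information; Minimax constant; Mutual information; Pseudo data.

## 1 Introduction

Generalized additive models (GAMs) are usually fitted by reducing them to weighted additive models (AMs). Wong, Yao and Lee (2014) carry this reduction over to robust estimation. Starting from the bounded scores of Cantoni and Ronchetti (2001), they construct pseudo data that can be passed to any AM smoother. Their theory, in the line of Cox (1983) and Oh *et al.* (2007), concerns linear smoothers with a fixed Hilbert space penalty, and responses that follow the model. Their proposal raises a much broader question. Can whatever a Gaussian smoother achieves also be achieved robustly, with the same constant, when the response distributions are unknown?

Several partial answers are available. Bellec and Kuchibhotla (2019) give first-order expansions for convex penalties under sub-Gaussian designs. Golubev and Nussbaum (1990) treat sharp risk bounds for Sobolev classes with non-Gaussian errors. Grama and Nussbaum (1998, 2002) prove Le Cam equivalence with Gaussian regression for a known response family and smoothness above $1/2$; equivalence for additive regression is studied by Jirak *et al.* (2026). The work closest to our question is that of Cai and Zhou (2009), who robustify Gaussian procedures by taking medians in bins. Their equivalence requires identically distributed errors and smoothness above $3/4$, and it delivers the efficiency of the median. For general function classes, Baraud and Chen (2024) and Li and Neykov (2026) obtain robust rates of convergence, without exact constants.

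We answer the question for squared error loss and a bounded predictor. The main result is a finite-sample inequality that holds for every smoother, every design and every function in the class. The smoother may be nonlinear and may choose its own tuning parameters. The responses need only be independent and satisfy three moment conditions. The class enters through its uniform entropy at a single scale, which does not shrink with the sample size. One consequence is an extension of the minimax theorem of Huber (1964), with its exact constant, to a wide range of convex function classes.

The proof compares mutual informations. It is known from high-dimensional Bayesian estimation that a specified smooth channel acts on weak signals like a Gaussian channel with the same Fisher information (Korada and Montanari, 2011; Lesieur *et al.*, 2015; Krzakala *et al.*, 2016). Here the channels are not specified, and they may be chosen to work against the signal. We therefore use a one-sided comparison, an approximate form of the "less noisy" order of Körner and Marton (1977). Differentiation with respect to an erasure rate and the use of weak side information are borrowed from coding theory (Montanari, 2008; Méasson *et al.*, 2009).

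Section 2 sets out the assumptions, and Section 3 states the transfer of risk. Minimax risks are treated in Section 4, and additive classes and their components in Section 5. Section 6 concludes. All proofs are in the appendices.

## 2 Background

### 2.1 Notation and Definitions

The responses $y_1,\dots,y_n$ are independent. The target is a vector $\theta$ in a known set $\Theta\subset T^n$, where $T$ is a compact interval. In a GAM one may take $\theta_i=\sum_{j=1}^m f_j(x_{ji})$, or the corresponding mean. The loss is the unnormalized squared error $\|\hat\theta-\theta\|^2=\sum_i(\hat\theta_i-\theta_i)^2$.

The benchmark is the weighted Gaussian model, with independent $z_i\sim N(\theta_i,1/w_i)$ and known precisions $w_i$. A scalar $w$ means that all precisions are equal. A *smoother* is any estimator $S(z,w)$ in this model. Its risk and the Gaussian minimax risk are
$$R_S(\theta,w)=E\|S(z,w)-\theta\|^2,\qquad R^*(\Theta,w)=\inf_S\sup_{\theta\in\Theta}R_S(\theta,w).$$

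For $c\in T^n$, call $\Theta(c,\delta)=\{\theta\in\Theta:\max_i|\theta_i-c_i|\le\delta\}$ the *cell* with center $c$. Let $H(\delta)$ be the logarithm of the least number of cells needed to cover $\Theta$. Fix such a cover, and let $c(\theta)$ be the center of one of its cells that contains $\theta$.

### 2.2 Bounded Scores

Let $\psi(y,t)$, $t\in T$, be a score function, measurable in $y$, and let $e$ be a function on $T$.

($\mathcal A$.1) For some $M\ge1$, the function $\psi$ and its first two derivatives in $t$ are bounded by $M$. The function $e$ is $M$-Lipschitz with values in $[1/M,M]$, and $T$ has length at most $M$.

Let $P_i$ be the distribution of $y_i$, and put
$$m_i(t)=E\psi(y_i,t),\qquad a_i=-m_i'(\theta_i),\qquad v_i=E\psi(y_i,\theta_i)^2 .$$
The next conditions involve tolerances $b_i\ge0$, which are unknown to the statistician.

($\mathcal A$.2) $|m_i(\theta_i)|\le b_i$.

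($\mathcal A$.3) $2a_i-v_i\ge e(\theta_i)-b_i$.

($\mathcal A$.4) $\operatorname{sign}(\theta_i-t)\,m_i(t)\ge|\theta_i-t|/M-b_i$ for all $t\in T$.

When $b_i=0$, ($\mathcal A$.2) is Fisher consistency and ($\mathcal A$.4) identifies $\theta_i$. Since $2a-v\le a^2/v$, ($\mathcal A$.3) then makes $1/e$ an upper bound for the sandwich variance $v/a^2$. We call $\omega=(\theta,P_1,\dots,P_n,b)$ a *configuration* if $\theta\in\Theta$ and ($\mathcal A$.2)–($\mathcal A$.4) hold for all $i$. Some results also use the following condition on the slopes.

($\mathcal A$.5) There is an $M$-Lipschitz function $\bar a:T\to[-M,M]$, possibly unknown, with $|a_i-\bar a(\theta_i)|\le b_i$ for all $i$.

Two models will serve as examples.

**Model I.** Here $y_i\sim(1-\varepsilon_i)P_{\theta_i}+\varepsilon_i\Gamma_i$, with arbitrary distributions $\Gamma_i$. The family $\{P_\theta\}$ is a nondegenerate one-parameter exponential family, such as the binomial or Poisson. Its natural parameter is a smooth function of $\theta$ with positive derivative, and lies in the interior of the natural parameter space. Write $J(\theta)$ for the Fisher information.

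**Model II.** Here $y_i-\theta_i\sim(1-\varepsilon)N(0,1)+\varepsilon\Gamma_i$, where $\varepsilon\in(0,1)$ is fixed and the $\Gamma_i$ are symmetric about zero. Let $\Phi$ be the standard normal distribution function. Huber's least Fisher information is
$$J_\varepsilon=(1-\varepsilon)\{2\Phi(k)-1\},\qquad\text{where}\quad 2\Phi'(k)/k-2\Phi(-k)=\varepsilon/(1-\varepsilon).$$
It is attained by Huber's density, whose location score is $\max\{-k,\min(x,k)\}$. In this model we put $J\equiv J_\varepsilon$.

Appendix B shows that, for every $\gamma\in(0,1)$, both models satisfy ($\mathcal A$.1)–($\mathcal A$.4) with $e=(1-\gamma)J$ and a suitable Huber-type score. In Model I, $b_i$ is a constant multiple of $\varepsilon_i$ and ($\mathcal A$.5) holds. In Model II, $b_i=0$, and ($\mathcal A$.5) holds if the $\Gamma_i$ are all equal.

## 3 Transfer of Risk

Below, $C$ and $\eta_0\le1/4$ denote positive constants that depend only on $M$. For $0<\eta\le\eta_0$ and $0<\delta\le\eta^4$, define the working precisions
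$$w_i(\theta)=(1-2\eta)\,e\{c_i(\theta)\}.$$
They differ from $e(\theta_i)$ by a relative amount of order $\eta$.

**Theorem 1** *Assume ($\mathcal A$.1), and let $\eta$ and $\delta$ be as above. For every $n$, every $\Theta\subset T^n$ and every smoother $S$, there is an estimator $\hat\theta$, depending on the data only through the functions $\psi(y_i,\cdot)$, such that in every configuration*
$$E\|\hat\theta-\theta\|^2\le(1+C\eta)R_S\{\theta,w(\theta)\}+C\eta^{-3}\big\{1+H(\delta)+\|b\|^2+R_S(\theta,1/\delta)\big\}.\tag{1}$$

**Theorem 2** *In the setting of Theorem 1, there is also an estimator of the same kind such that, in every configuration satisfying ($\mathcal A$.5),*
$$E\|\hat\theta-\theta\|^2\le(1+C\eta)R_S\{\theta,w(\theta)\}+C\eta^{-3}\big\{1/\delta+H(\delta)+\|b\|^2\big\}.\tag{2}$$
*In both theorems a different smoother may be used for each center $c(\theta)$.*

The numbers $\eta$ and $\delta$ can be held fixed as $n$ grows. If $\Theta$ comes from a class of functions that is totally bounded in the uniform norm, then $H(\delta)$ is bounded over all designs and sample sizes. In Model I, the term $\|b\|^2$ is of order $n\varepsilon^2$ for contamination at rate $\varepsilon$, and of order $k$ for $k$ arbitrary responses at fixed unknown positions.

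The bounds hold at each $\theta$ separately. If $S$ adapts to smoothness or sparsity, for instance through cross-validation, then $\hat\theta$ inherits that adaptation up to the remainder.

The last term of (1) is the risk of $S$ at the small noise variance $\delta$. It is the price for letting the slopes $a_i$ be correlated with the part of $\theta$ that remains unresolved at low noise. Proposition 1 below shows that it cannot be omitted.

The proof adds a weak Gaussian side observation, whose information about $\theta$ measures the squared error that is left. Exchanging the $z_i$ for the $y_i$ can hardly increase this information. The side observation is then removed with the help of a small fraction of the responses, which was held back for this purpose.

## 4 Asymptotic Equivalence of Minimax Risks

We begin with a converse. Write $J(c)$ for the vector with entries $J(c_i)$.

**Theorem 3** *Let $y_i\sim P_{\theta_i}$, where $\{P_\theta\}$ is the exponential family of Model I or the location family of Huber's density. For every $\gamma\in(0,1)$ there is a $\delta_0>0$ such that, for all $n$, all $\delta\le\delta_0$ and all nonempty cells,*
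$$\inf_{\hat\theta}\sup_{\theta\in\Theta(c,\delta)}E\|\hat\theta-\theta\|^2\ge(1-\gamma)\,R^*\{\Theta(c,\delta),(1+\gamma)J(c)\}.$$

The risk of the hardest local weighted Gaussian problem is
$$R^{\rm loc}(\delta,\kappa)=\sup_c R^*\{\Theta(c,\delta),\kappa J(c)\},$$
where the supremum is over nonempty cells. A subscript $n$ will refer to a sequence of sets $\Theta_n\subset T^n$.

**Corollary 1** *Let $\mathcal R$ be the minimax risk in Model I over $\theta\in\Theta$, all $\Gamma_i$, and all $\varepsilon_i$ with $\sum_i\varepsilon_i^2\le\mathcal E$. For every $\gamma\in(0,1)$ there are $\delta_0>0$ and $C_\gamma$, depending only on $\gamma$ and the family, such that for $\delta\le\delta_0$*
$$(1-\gamma)R^{\rm loc}(\delta,1+\gamma)\le\mathcal R\le(1+\gamma)R^{\rm loc}(\delta,1-\gamma)+C_\gamma\{1/\delta+H(\delta)+\mathcal E\}.\tag{3}$$
*If the $\Theta_n$ are convex and $1+H_n(\delta)+\mathcal E_n=o(\mathcal R_n)$ for every $\delta>0$, then*
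$$\lim_{\delta\to0}\limsup_{n\to\infty}\big|\mathcal R_n/R_n^{\rm loc}(\delta,1)-1\big|=0.$$

On the scale of the linear predictor, the $J(c_i)$ are the usual working weights of local scoring. Under the stated conditions, the reduction of a GAM to a weighted AM is therefore exact at the level of minimax constants.

In Model II the contamination need not vanish. Put $R_n(w)=R^*(\Theta_n,w)$.

**Corollary 2** *Let the $\Theta_n\subset T^n$ be convex, with $1+H_n(\delta)=o\{R_n(1)\}$ for every $\delta>0$.*

*(i) The minimax risk in Model II, over $\theta\in\Theta_n$ and a common unknown $\Gamma_1=\dots=\Gamma_n$, is $\{1+o(1)\}R_n(J_\varepsilon)$.*

*(ii) The same formula holds for arbitrary symmetric $\Gamma_1,\dots,\Gamma_n$, provided that*
$$\lim_{K\to\infty}\limsup_{n\to\infty}R_n(K)/R_n(1)=0.\tag{4}$$

For example, suppose that the normalized Gaussian minimax risk on such a class is asymptotic to $\Lambda(\sigma^2/n)^\varrho$ for each noise variance $\sigma^2$, with $\Lambda,\varrho>0$. Then (4) holds, and the normalized robust minimax risk is asymptotic to $\Lambda(nJ_\varepsilon)^{-\varrho}$. Neither $\Lambda$ nor the Gaussian minimax estimator needs to be known.

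Condition (4) says that greatly reducing the noise greatly reduces the risk. Without some such condition, Huber's formula is false for varying contamination.

**Proposition 1** *Let $T=[-2,2]$, $\rho=n^{-1/3}$, $\bar\theta=n^{-1}\sum_i\theta_i$ and*
$$\Theta_n=\Big\{\theta:\max_i|\theta_i|\le2\rho,\ \sum_i(\theta_i-\bar\theta)^2\le n\rho^2\Big\}.$$
*Then $R_n(w)\sim n^{1/3}$ for every fixed $w$, and Corollary 2(i) applies. With arbitrary symmetric $\Gamma_i$, however, the minimax risk is at least $\{1+q^2-o(1)\}n^{1/3}$, where $q=\varepsilon/(2-\varepsilon)$.*

## 5 Multiple Covariates

Let $\theta_i=\sum_{j=1}^mf_j(x_{ji})$ with $m$ fixed, and let $T$ contain all possible values. Suppose that each $f_j$ lies in a Hölder ball on $[0,1]$ with exponent $\alpha>0$. Then $\Theta_n$ is convex, and $H_n(\delta)$ is bounded for every design. Least squares on piecewise polynomials with $d$ pieces bounds $R_n(w)$ by a multiple of $nd^{-2\alpha}+d/w$. If one covariate is equally spaced, the standard lower bound of order $n^{1/(2\alpha+1)}$ (Stone, 1982) holds already on the cell centered at zero.

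In that case both parts of Corollary 2 apply, and the limit in Corollary 1 holds whenever $\mathcal E_n=o(n^{1/(2\alpha+1)})$. The other covariates are unrestricted, and $\alpha\le1/2$ is allowed.

Continuity is not required either. Rounding a bounded monotone component to a grid leaves only polynomially many vectors. For bounded components with bounded total variation, this gives $H_n(\delta)=O(\log n)$.

The transfer also extends to individual components.

**Theorem 4** *In the setting of Theorem 1, let $A$ be a matrix with $n$ columns and operator norm at most one. Let $S'$ be any estimator of $A\theta$ in the Gaussian model, with risk $R_{S'}$. There is an estimator of $A\theta$ whose risk, in every configuration, is at most*
$$R_{S'}\{\theta,w(\theta)\}+C\eta^{1/2}R_S\{\theta,w(\theta)\}+C\eta^{-3}\big\{1+H(\delta)+\|b\|^2+R_S(\theta,1/\delta)\big\}.$$

On a full grid, for instance, each centered component is an orthogonal projection of $\theta$. Its Gaussian constant is retained whenever its risk has the same order as the total risk and the remainder is negligible.

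## 6 Concluding Remarks

For squared error loss, the sandwich variance of a bounded score can serve as the noise level for any smoother, up to the remainder in (1). Where this remainder is negligible, sharp Gaussian risk bounds become sharp robust ones.

These results have two main limitations. First, the estimators come from a minimax theorem. We do not claim that running $S$ on pseudo data attains the bounds, and an efficient construction remains open. Second, the responses must be independent. Their distributions may depend on $\theta$ and on the design, but outliers placed after inspecting the other responses are not covered.

## A Auxiliary Lemmas and Proofs

Write $I$ for mutual information in nats, and $\operatorname{mmse}(X\mid Y)=E\|X-E(X\mid Y)\|^2$. Three standard facts are used, often conditionally.

The Donsker–Varadhan inequality states that
$$I(W;Y)\ge Ef(W,Y)-E\log E\{e^{f(W,Y')}\mid W\},\tag{5}$$
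where $Y'$ is a copy of $Y$ that is independent of $W$. Pinsker's inequality gives
$$\operatorname{var}[E\{\chi(Y)\mid W\}]\le2K^2I(W;Y)\qquad\text{if }|\chi|\le K.\tag{6}$$
Finally, let $X$ be a bounded random vector and $Z_s=s^{1/2}X+N$, with $N$ standard normal and independent of $X$. Guo *et al.* (2005) show that
$$\frac{d}{ds}I(X;Z_s)=\frac12\operatorname{mmse}(X\mid Z_s).\tag{7}$$

Throughout, $\delta\le\eta^4$ and $\eta_0$ is sufficiently small.

**Lemma A1.** *(Gaussian information). Given a bounded random vector $X$, let $Z_i\sim N(X_i,1/w_i)$ be independent. Then $I(X;Z)\le\frac12\sum_iw_i\operatorname{var}X_i$. If $X$ is scalar and lies in an interval of length $2\delta$, then $I(X;Z)\ge\frac12w(1-w\delta^2)\operatorname{var}X$.*

**Proof of Lemma A1.** The information is at most the average Kullback–Leibler divergence of the law of $Z$ given $X$ from the Gaussian law centered at $EX$. This gives the upper bound.

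For the lower bound, put $\lambda=X-EX$ and use (5) with $f=w\lambda(Z-EX)$. Here $Ef=w\operatorname{var}X$. By Hoeffding's lemma, the logarithm in (5) is at most $(w+w^2\delta^2)\lambda^2/2$. ∎

The next two lemmas concern one observation. Let $(\theta,P,b)$ be random and satisfy ($\mathcal A$.2)–($\mathcal A$.4), with corresponding $m,a,v$. Let $W$ be another random variable, and let $y\sim P$ given $(\theta,P,b,W)$. Suppose that $|\theta-c|\le\delta$, where $c\in T$ is a function of $W$. Define
$$B=\operatorname{var}\{E(\theta\mid W)\},\qquad V=E\operatorname{var}(\theta\mid W),\qquad \Delta=Eb^2+\delta^2V+E\{\operatorname{cov}(a,\theta\mid W)^2\}.$$

**Lemma A2.** *(Information in one score). (i) $B\le C\{I(W;y)+\Delta\}$. (ii) If $c$ is constant, then*
$$I(W;y)\ge\tfrac12(1-\eta)e(c)B-C\Delta/\eta .$$

**Proof of Lemma A2.** Write $I=I(W;y)$, $t=E\theta$, $\lambda=E(\theta\mid W)-t$ and $\sigma_W^2=\operatorname{var}(\theta\mid W)\le\delta^2$. Let $a_W,b_W,m_W$ be the conditional means of $a,b,m(t)$ given $W$. Put
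$$d_W=b_W+\delta\sigma_W+|\operatorname{cov}(a,\theta\mid W)|,$$
so that $Ed_W^2\le3\Delta$.

Taylor's theorem and ($\mathcal A$.2) give $|m(t)-a(\theta-t)|\le b+M(\theta-t)^2/2$. On the event $|\lambda|\le2\delta$ we have $E\{(\theta-t)^2\mid W\}\le2\delta|\lambda|+\delta\sigma_W$. Hence, on that event,
$$|m_W-a_W\lambda|\le C\delta|\lambda|+Cd_W.\tag{8}$$

(i) By ($\mathcal A$.3), $a_W\ge(1/M-b_W)/2$. Thus (8) implies
$$\lambda m_W\ge\lambda^2/C-C|\lambda|d_W$$
when $|\lambda|\le2\delta$. When $|\lambda|>2\delta$, the difference $\theta-t$ has the sign of $\lambda$, and ($\mathcal A$.4) gives the same inequality. So $E(\lambda m_W)\ge B/C-C(B\Delta)^{1/2}$.

On the other hand, $E\lambda=0$ and $m_W=E\{\psi(y,t)\mid W\}$. By (6), $E(\lambda m_W)\le C(BI)^{1/2}$. The two bounds prove (i).

(ii) Now $|\lambda|\le2\delta$ and $|\theta-t|\le2\delta$ always. Use (5) with $f=\lambda\{\psi(y,t)-E\psi(y,t)\}$. Since $|f|\le C\delta$, the logarithm in (5) is at most $\lambda^2(Ev+C\delta)/2$. By (8),
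$$Ef\ge E(a_W\lambda^2)-C\delta B-C(B\Delta)^{1/2}.$$
The variable $a_W$ is within $2M\delta$ of $E\{-\partial_t\psi(y,t)\mid W\}$. Therefore (6) gives
$$E(\lambda^2|a_W-Ea|)\le C\delta B+C\delta(BI)^{1/2}\le C\delta(B+I).$$
Finally, $2Ea-Ev\ge e(c)-M\delta-Eb$ by ($\mathcal A$.3), and $B\,Eb\le C(B\Delta)^{1/2}$. Together these bounds give
$$(1+C\delta)I\ge\tfrac12\{e(c)-C\delta\}B-C(B\Delta)^{1/2}.$$
Now use $C(B\Delta)^{1/2}\le\eta e(c)B/4+C\Delta/\eta$ and $\delta\le\eta^4$. ∎

**Lemma A3.** *(Effect of unknown slopes). (i) If $|a-a^\circ|\le(M+1)\delta+b$ for some function $a^\circ$ of $W$, then $\Delta\le C(Eb^2+\delta^2V)$. (ii) If $y\sim P$ given $(\theta,P,b,W,Q)$ for a further variable $Q$, then*
$$\Delta\le C\{Eb^2+\delta^2V+E\operatorname{var}(\theta\mid W,Q)+\delta^2I(Q;y\mid W)\}.$$

**Proof of Lemma A3.** Part (i) follows from the Cauchy–Schwarz inequality and $\sigma_W\le1$.

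For (ii), put $\theta'=E(\theta\mid W,Q)$ and $\chi=-\partial_t\psi(y,c)$. Conditionally on $W$,
$$\operatorname{cov}(a,\theta)=\operatorname{cov}(a,\theta-\theta')+\operatorname{cov}(a-\chi,\theta')+\operatorname{cov}\{E(\chi\mid W,Q),\theta'\}.$$
The first term has mean square at most $M^2E\operatorname{var}(\theta\mid W,Q)$. In the second, $\chi$ may be replaced by $-m'(c)$, which is within $M\delta$ of $a$. This term is therefore at most $M\delta\sigma_W$ in absolute value. Since $|\theta'-c|\le\delta$, (6) bounds the mean square of the third term by $2M^2\delta^2I(Q;y\mid W)$. ∎

We now return to $n$ observations. Let the configuration $\omega$ have a finitely supported prior. Let $\ell$ be a function of $\omega$, with Shannon entropy $h$, that determines a center $c$ with $\theta\in\Theta(c,\delta)$. Put $w_i=(1-2\eta)e(c_i)$. Given $\omega$, draw independently
$$y_i\sim P_i,\qquad z_i\sim N(\theta_i,1/w_i),\qquad u_i\sim N(\theta_i,1),\qquad Q_i\sim N(\theta_i,\delta).$$

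**Lemma A4.** *(Comparison of Bayes risks). Let $R=\operatorname{mmse}(\theta\mid\ell,z)$ and $\beta=E\|b\|^2+\operatorname{mmse}(\theta\mid\ell,Q)$. Then*
$$\operatorname{mmse}(\theta\mid y)\le(1+C\eta)R+C\eta^{-3}(h+\beta).$$
*If $\ell$ also determines numbers $a_i^\circ$ with $|a_i-a_i^\circ|\le(M+1)\delta+b_i$, the bound holds with $\beta=E\|b\|^2$.*

**Proof of Lemma A4.** For the second assertion, replace $Q$ by a constant throughout. Let $W_i$ consist of $\ell$ and any of the observations $y_k,z_k,u_k$ with $k\ne i$. Let $V_i$ and $\Delta_i$ be the corresponding quantities for coordinate $i$. In both cases Lemma A3 gives
$$\sum_i\Delta_i\le C\Big\{\beta+\delta^2\sum_iV_i+\delta^2\sum_iI(Q;y_i\mid W_i)\Big\}.\tag{9}$$

Let $s_i,p_i$, $i=1,\dots,n$, be uniform on $[0,1]$ and independent of each other and of everything else. All informations and variances are conditional on them. Put $\tau=\eta^2$ and $U=(u_i:p_i\le\tau)$. For $0\le s\le1$, define an observation $O^s$ whose $i$th coordinate displays

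- $z_i$, if $s_i>s$;
- $y_i$, if $s_i\le s$ and $p_i>\eta$;
- nothing, otherwise.

A subscript $-i$ deletes coordinate $i$. In Steps 1 and 2 we also condition on $\ell$, without showing it. Define
$$G(s)=I(\omega;U\mid O^s),\qquad F(s)=I(\omega;Q\mid O^s,U),\qquad L(s)=\sum_iV_i,$$
where $V_i=E\operatorname{var}(\theta_i\mid O^s_{-i},U_{-i})$.

We shall differentiate with respect to thresholds such as $s$. The coordinates decide independently what to display, so each information is multilinear in their display probabilities. Its derivative is thus the sum over $i$ of the expected change when the $i$th uniform variable is moved across the threshold. By the chain rule, that change is a difference of informations conditional on the other coordinates.

*Step 1: $G$ controls $L$.* Let $U^p=(u_i:p_i\le p)$ for $p\le\tau$. A coordinate with $p_i\le\eta$ never displays $y_i$. So the derivative of $I(\omega;U^p\mid O^s)$ in $p$ is the sum over $i$ of the information in $u_i$ about $\theta_i$, given $(O^s_{-i},U^p_{-i})$ and possibly $z_i$.

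The pair $(u_i,z_i)$ is equivalent to one observation with precision $1+w_i$, and
$$I(\theta_i;u_i\mid z_i,\cdot)=I(\theta_i;u_i,z_i\mid\cdot)-I(\theta_i;z_i\mid\cdot).$$
By Lemma A1, each summand is therefore at least $(1-C\delta^2)V_i/2$, whether or not $z_i$ is present. Integrating over $p$ gives
$$G(s)\ge\tfrac12\tau(1-C\delta^2)L(s).\tag{10}$$
Since $O^0=z$, Lemma A1 also gives
$$G(0)\le\tau R/2,\qquad F(0)\le R/(2\delta).\tag{11}$$

*Step 2: exchanging $z$ for $y$.* Conditional independence given $\omega$ yields
$$G(s)=I(\omega;U)-I(U;O^s),\qquad F(s)=I(\omega;Q\mid U)-I(Q;O^s\mid U).$$
Write $O_{-i}=O^s_{-i}$. Since $U=U_{-i}$ when $p_i>\eta$,
$$G'(s)=\sum_i\big\{I(U;z_i\mid O_{-i})-(1-\eta)I(U_{-i};y_i\mid O_{-i})\big\},\tag{12}$$
$$F'(s)=\sum_i\big\{I(Q;z_i\mid O_{-i},U)-(1-\eta)I(Q;y_i\mid O_{-i},U_{-i})\big\}.\tag{13}$$

Fix the value of $\ell$ for the moment, and put $B_i=E\operatorname{var}(\theta_i\mid O_{-i})-V_i$. By Lemma A1,
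$$I(U_{-i};z_i\mid O_{-i})=I(\theta_i;z_i\mid O_{-i})-I(\theta_i;z_i\mid O_{-i},U_{-i})\le\tfrac12w_iB_i+C\delta^2V_i.$$
Including $u_i$ in $U$ adds at most
$$I(u_i;z_i\mid\cdot)=I(\theta_i;u_i\mid\cdot)+I(\theta_i;z_i\mid\cdot)-I(\theta_i;u_i,z_i\mid\cdot)\le C\delta^2V_i,$$
where the conditioning is on $(O_{-i},U_{-i})$. Next apply Lemma A2(ii) conditionally on $O_{-i}$, with $W=U_{-i}$:
$$I(U_{-i};y_i\mid O_{-i})\ge\tfrac12(1-\eta)e(c_i)B_i-C\Delta_i/\eta .$$
As $w_i\le(1-\eta)^2e(c_i)$, the terms in $B_i$ make a nonpositive contribution to (12). Averaging over $\ell$, we obtain $G'\le C\eta^{-1}\sum_i\Delta_i$.

In (13), data processing and Lemma A1 give $I(Q;z_i\mid O_{-i},U)\le CV_i$. Hence
$$0\le\sum_iI(Q;y_i\mid O_{-i},U_{-i})\le2(CL-F').$$
Insert this in (9). There is then a constant $C_1\ge1$, depending only on $M$, such that $\Psi=G+C_1\delta^2\eta^{-1}F$ satisfies
$$\Psi'\le C\eta^{-1}(\beta+\delta^2L)\le C\eta^{-1}\beta+C\delta^2\eta^{-3}\Psi .\tag{14}$$
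The second inequality uses (10) and $F\ge0$. Gronwall's inequality, (11) and $\delta\le\eta^4$ now give
$$\Psi(1)\le\tfrac12\tau(1+C\eta)R+C\beta/\eta.\tag{15}$$
By (10), it follows that $L(1)\le(1+C\eta)R+C\eta^{-3}\beta$.

*Step 3: removing $\ell$ and $U$.* From now on, conditioning on $\ell$ is shown. For $\eta/2\le p\le\eta$, let $Y^p=(y_i:p_i>p)$, so that $Y^\eta=O^1$. Put
$$V_i^p=E\operatorname{var}(\theta_i\mid\ell,U_{-i},Y^p_{-i}),\qquad B_i^p=E\operatorname{var}(\theta_i\mid Y^p_{-i})-V_i^p.$$
Then $\sum_iV_i^p\le L(1)$, and hence
$$\operatorname{mmse}(\theta\mid y)\le L(1)+\sum_iB_i^p.\tag{16}$$

Apply Lemma A2(i) conditionally on $Y^p_{-i}$, with $W=(\ell,U_{-i})$, and then use (9). This gives $\sum_iB_i^p\le C\,\Xi(p)$, where
$$\Xi(p)=\beta+\delta^2L(1)+\sum_iI(\ell,U_{-i};y_i\mid Y^p_{-i})+\delta^2\sum_iI(Q;y_i\mid\ell,U_{-i},Y^p_{-i}).$$
Because $p>\tau$, the two sums are the negative derivatives in $p$ of $I(\ell,U;Y^p)$ and $I(Q;Y^p\mid\ell,U)$. Their integrals over $[\eta/2,\eta]$ are, respectively,
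$$I(\ell,U;Y^{\eta/2}\mid Y^\eta)\le h+G(1),\qquad I(Q;Y^{\eta/2}\mid\ell,U,Y^\eta)\le F(1),$$
where the inequalities follow from data processing. Consequently some $p$ satisfies
$$\Xi(p)\le\beta+\delta^2L(1)+2\eta^{-1}\{h+\Psi(1)\}.\tag{17}$$
By (15), the right side is at most $C\eta R+C\eta^{-3}(h+\beta)$. Substitution in (16) completes the proof. ∎

**Proof of Theorems 1 and 2.** By the Arzelà–Ascoli theorem, the functions $\psi(y,\cdot)$ form a totally bounded subset of $C^1(T)$. Replace each response by the nearest of finitely many representatives, chosen so that $\psi$ and $\partial_t\psi$ change uniformly by at most $n^{-1/2}$. The assumptions remain valid with tolerances $b_i+Cn^{-1/2}$, whose sum of squares is at most $2\|b\|^2+C$. We may thus assume that the sample space is finite. Clipping $S$ to $T^n$ only reduces its risk, so we may also assume that its risk is finite.

Take any finitely supported prior on configurations. For Theorem 1, let $\ell=c(\theta)$. Then
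$$h\le H(\delta),\qquad R\le ER_S\{\theta,w(\theta)\},\qquad \operatorname{mmse}(\theta\mid\ell,Q)\le ER_S(\theta,1/\delta),$$
even if $S$ depends on the center.

For Theorem 2, let $\ell$ also record an element $\tilde a$ of a fixed uniform $\delta$-net of the functions in ($\mathcal A$.5), within distance $\delta$ of $\bar a$. Such a net exists with logarithmic size at most $C/\delta$. The second assertion of Lemma A4 applies with $a_i^\circ=\tilde a(c_i)$.

In either case, Lemma A4 shows that the Bayes risk is at most the prior mean of the claimed bound. Estimators with values in $T^n$ form a compact convex set, on which the risk minus the claimed bound is continuous and convex. By the minimax theorem, for each finite set of configurations there is one estimator that meets the bound on all of them. The finite intersection property gives an estimator that meets it on every configuration. ∎

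**Proof of Theorem 3.** Put $\tau=\gamma\min_TJ$ and $\kappa=\gamma\tau/2$. Write $z^w$ for a Gaussian observation of $\theta$ with precision $w$. We claim that, for small $\delta_0$ and any scalar $\theta$ with $|\theta-c|\le\delta_0$,
$$I(\theta;z^{J(c)-\kappa})\le I(\theta;y)\le I(\theta;z^{J(c)+\kappa}).\tag{18}$$

For the left inequality, use Lemma A2(ii) with $W=\theta$, so that $\Delta=0$. Choose a score with $e$ close to $J$, and then a small $\eta$. This gives $I(\theta;y)\ge\{J(c)-\kappa\}\operatorname{var}(\theta)/2$, and Lemma A1 applies.

For the right inequality, both families satisfy
$$\mathrm{KL}(P_\theta\|P_t)=\tfrac12\{J(\theta)+o(1)\}(\theta-t)^2$$
uniformly as $\theta-t\to0$; see Appendix B. With $t=E\theta$, it follows that
$$I(\theta;y)\le E\,\mathrm{KL}(P_\theta\|P_t)\le\tfrac12\{J(c)+\kappa/2\}\operatorname{var}\theta .$$
Lemma A1 again applies.

Now take a finitely supported prior on the cell, and put $w=J(c)$. We can use (18) to replace one coordinate at a time, conditionally on all other observations. Together with Lemma A1 and (7), this gives
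$$\begin{aligned}\tfrac12\tau\operatorname{mmse}(\theta\mid y)&\ge I(\theta;y,z^\tau)-I(\theta;y)\\&\ge I(\theta;z^{w-\kappa+\tau})-I(\theta;z^{w+\kappa})\\&\ge\tfrac12(\tau-2\kappa)\operatorname{mmse}(\theta\mid z^{w+\tau}).\end{aligned}$$
Thus $\operatorname{mmse}(\theta\mid y)\ge(1-\gamma)\operatorname{mmse}(\theta\mid z^{(1+\gamma)w})$.

The supremum of the Gaussian Bayes risk over these priors is the Gaussian minimax risk. Indeed, the preceding compactness argument applies, since $T^n$-valued estimators are weakly compact in Gaussian $L_2$ and the risks are weakly lower semicontinuous. ∎

**Proof of Theorem 4.** Put $R_A=\operatorname{mmse}(A\theta\mid\ell,z)\le R$. By the argument for Theorem 1, it suffices to show that
$$\operatorname{mmse}(A\theta\mid y)\le R_A+C\eta^{1/2}R+C\eta^{-3}(h+\beta).\tag{19}$$

Repeat the proof of Lemma A4, adjoining $u_0=\eta^{3/4}A\theta+N$ to $U$, to $U^p$ and to every $U_{-i}$. Here $N$ is an independent standard normal vector. By the chain rule and (7), the right side of (10) gains the term
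$$\tfrac12\eta^{3/2}\operatorname{mmse}(A\theta\mid\ell,U,O^s).$$
The bound for $G(0)$ gains $\eta^{3/2}R_A/2$, while (14) and (17) are unchanged. Hence
$$\Psi(1)\le\tfrac12\eta^{3/2}(R_A+C\eta^{1/2}R)+C\beta/\eta .$$
It follows that $\operatorname{mmse}(A\theta\mid\ell,U,Y^\eta)$ is bounded as in (19). Moreover, $L(1)\le4\Psi(1)/\tau$, so the $p$ in (17) satisfies $\Xi(p)\le C\eta^{1/2}R+C\eta^{-3}(h+\beta)$.

Orthogonality of conditional expectations and $\|A\|\le1$ give
$$\begin{aligned}\operatorname{mmse}(A\theta\mid Y^p)-\operatorname{mmse}(A\theta\mid\ell,U,Y^p)&\le\operatorname{mmse}(\theta\mid Y^p)-\operatorname{mmse}(\theta\mid\ell,U,Y^p)\\&\le\sum_iB_i^p+\sum_i\{V_i^p-E\operatorname{var}(\theta_i\mid\ell,U,Y^p)\}.\end{aligned}$$
The $i$th term in braces is the mean squared change in $E(\theta_i\mid W_i)$, with $W_i=(\ell,U_{-i},Y^p_{-i})$, when coordinate $i$ is added. That coordinate displays at most one of $u_i$ and $y_i$.

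If it displays $u_i$, then (6) and Lemma A1 bound the change by $\delta^2V_i^p$. If it displays $y_i$, split $\theta_i$ into $E(\theta_i\mid W_i,Q)$ and the residual. By (6), the change is at most
$$4\delta^2I(Q;y_i\mid W_i)+2E\operatorname{var}(\theta_i\mid W_i,Q).$$
Both sums are therefore at most $C\,\Xi(p)$, which proves (19). ∎

## B Derivations for Models I and II

**Scores for Model I.** Let $r(y,t)=(y-E_ty)/(\operatorname{var}_ty)^{1/2}$. Let $\phi$ be smooth, odd and nondecreasing, with $|\phi(r)|\le|r|$, with $\phi(r)=r$ on $[-k,k]$, and with $\phi'$ compactly supported. Following Cantoni and Ronchetti (2001), take
$$\psi(y,t)=J(t)^{1/2}\big[\phi\{r(y,t)\}-E_t\phi\{r(\cdot,t)\}\big].$$
The derivatives of $r$ in $t$ are affine in $r$, so they are bounded on the support of $\phi'$. This gives ($\mathcal A$.1).

The likelihood score is $J^{1/2}r$. Differentiating $E_t\psi(y,t)=0$ shows that, under $P_\theta$,
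$$a=J\operatorname{cov}\{\phi(r),r\},\qquad 2a-v=J\,[1-\operatorname{var}\{r-\phi(r)\}].$$
The last expression tends to $J$ uniformly on $T$ as $k\to\infty$, and $a$ is smooth in $\theta$. By the monotone likelihood ratio property, $\theta\mapsto E_\theta\psi(y,t)$ is nondecreasing. It is jointly smooth in $(\theta,t)$, and it vanishes at $\theta=t$ with derivative $a(t)>0$. Compactness gives ($\mathcal A$.4) for large $M$.

Thus ($\mathcal A$.2)–($\mathcal A$.5) hold under $P_\theta$ with $b_i=0$. Contamination changes $m_i,a_i,v_i$ by at most $C\varepsilon_i$. The Kullback–Leibler expansion used in Theorem 3 is Taylor's theorem for the cumulant function.

**Scores for Model II.** Let $\phi_k(x)=\max\{-k,\min(x,k)\}$, with Huber's $k$. Let $\phi$ be its convolution with a narrow, smooth, symmetric probability density, and take $\psi(y,t)=\phi(y-t)$. Symmetry gives ($\mathcal A$.2).

The contribution of $\Gamma_i$ to $m_i(t)$ is zero or has the sign of $\theta_i-t$, because $\phi$ is odd and nondecreasing. The normal part then gives ($\mathcal A$.4). For a standard normal $Z$,
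$$2a_i-v_i\ge(1-\varepsilon)E\{2\phi'(Z)-\phi(Z)^2\}-\varepsilon k^2 .$$
As the smoothing vanishes, the right side tends to the mean of $2\phi_k'-\phi_k^2$ under Huber's density, whose contaminating part lies outside $[-k,k]$. This mean is $J_\varepsilon$, which gives ($\mathcal A$.3). If the $\Gamma_i$ are equal, so are the $a_i$, and ($\mathcal A$.5) holds.

If $X$ has Huber's density, the divergence at shift $u$ is
$$\int_0^uE\phi_k(X+s)\,ds=\tfrac12\{J_\varepsilon+o(1)\}u^2 .$$

**Proof of Corollary 1.** The lower bound is Theorem 3. For the upper bound, take a score with $e=(1-\gamma/2)J$. Choose $\eta$ so small that $C\eta\le\gamma$ and $(1-2\eta)(1-\gamma/2)\ge1-\gamma$. Apply Theorem 2, using on each cell a smoother whose maximum risk is within one of the minimax risk. This proves (3).

A convex set $\Theta'$ contains a translate of $K^{-1/2}\Theta'$ for every $K\ge1$. Rescaling therefore gives
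$$R^*(\Theta',w)/K\le R^*(\Theta',Kw)\le R^*(\Theta',w).\tag{20}$$
Cells of a convex set are convex, so the limit follows from (3) and (20). ∎

**Proof of Corollary 2.** Take $e=(1-\gamma)J_\varepsilon$, and let $S(\cdot,w)$ be within one of minimax on $\Theta_n$ for each $w$. By Theorem 2 and (20), the minimax risk in (i) is at most
$$\frac{1+C\eta}{(1-2\eta)(1-\gamma)}R_n(J_\varepsilon)+o\{R_n(J_\varepsilon)\}.$$
In (ii), Theorem 1 adds $C\eta^{-3}R_n(1/\delta)$. Let $n\to\infty$, $\delta\to0$, $\eta\to0$ and $\gamma\to0$ in this order, using (4) for (ii). This gives the upper bounds.

Huber's density is allowed in both cases. By Theorem 3 and (20), both minimax risks are at least $(1-\gamma)(1+\gamma)^{-1}R_n^{\rm loc}(\delta,1)$ for small $\delta$. Applying (3) to the uncontaminated family $N(\theta,1/J_\varepsilon)$ gives
$$R_n(J_\varepsilon)\le\frac{1+\gamma}{1-\gamma}R_n^{\rm loc}(\delta,1)+o\{R_n(J_\varepsilon)\}.$$
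The lower bounds follow. ∎

**Proof of Proposition 1.** The set $\Theta_n$ is convex, and $H_n(\delta)=0$ for large $n$. The sample mean gives $R_n(w)\le n\rho^2+1/w$. The prior with independent, equally likely entries $\pm\rho$ gives $R_n(w)\ge\{1-o(1)\}n\rho^2$.

For the last assertion, let $\xi,\sigma_1,\dots,\sigma_n$ be independent fair signs, and put $\theta_i=\xi\rho(\sigma_i-q)$. Then $\theta\in\Theta_n$ and $E\theta_i^2=(1+q^2)\rho^2$. Take $\Gamma_i=N(0,1)$ if $\sigma_i=1$, and $\Gamma_i=N(0,K)$ otherwise.

Reveal which errors came from $N(0,K)$; this can only reduce the Bayes risk. As $K\to\infty$ with $n$ fixed, the laws of those responses under different values of $\theta_i$ merge in total variation. We may therefore regard those responses as erased.

Given $\xi$, the observations are now independent. Each is erased with probability $\varepsilon/2$, and otherwise has the subdensity
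$$\tfrac12\Phi'\{y-\xi\rho(1-q)\}+\tfrac12(1-\varepsilon)\Phi'\{y+\xi\rho(1+q)\}.$$
Since $1-q=(1-\varepsilon)(1+q)$, the terms linear in $\rho$ cancel. The $\chi^2$ divergence of one observation from its law at $\rho=0$ is thus $O(\rho^4)$. As $n\rho^4\to0$, it follows that $E(\xi\mid y)\to0$ in $L_2$.

If $y_i$ is erased, then $E(\sigma_i-q\mid\xi,y)=-(1+q)$. If it is not, this conditional mean depends only on $(\xi,y_i)$ and is bounded. By the same cancellation, it tends to zero pointwise. Hence $E(\theta_i\mid y)/\rho\to0$ in $L_2$, uniformly in $i$, and the Bayes risk is $\{1+q^2-o(1)\}n\rho^2$. ∎
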